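# Interval Analysis of Implicit Neural Networks Is as Strong as Any Verifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial, the cost of rewriting a neural network as an implicit network that interval analysis can certify. Known interval universal approximation theorems produce networks of size exponential in the input dimension. We show that, for every ReLU network $f$ and every sound verifier $V$ given as a Boolean circuit, a well-posed implicit ReLU network with one state variable and size $O(|f|+|V|)$ computes $f$ exactly and has interval certificates for all bounds of $V$, up to rounding. If $V$ is deterministic, the mixed monotone interval iteration finds these certificates in two steps. If max units are allowed, one pass of ordinary interval bound propagation checks them. Conversely, every well-posed implicit network yields a verifier of polynomial size. Hence polynomial-size interval universal approximation by implicit networks is possible if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. We also prove unconditionally that the simulation needs feedback, long numbers and, for ordinary propagation, more than ReLU units.

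## I. Introduction

An implicit neural network (INN) defines its hidden state as the solution of a fixed-point equation [1], [2]. Like a feedforward network, it can be certified against input perturbations by attaching a lower and an upper bound to each neuron. For feedforward networks this is interval bound propagation (IBP) [3], [4]. For INNs one looks for a box of states that traps the fixed point [5]–[8]. An interval pass costs about as much as a forward pass, but its bounds are usually much weaker than those of linear [9] or semidefinite [10] relaxations.

*Problem statement and motivation:* Interval bounds depend on how a function is written as a network, so one may try to rewrite the network. Baader, Mirman and Vechev [11] proved that every continuous function on a compact set is approximated by a ReLU network whose IBP bounds are nearly exact on all boxes. They left open how large such a network must be. Their construction, and that of Wang et al. [12], have size exponential in the input dimension. Wang et al. also showed that a general efficient construction would solve an NP-hard range approximation problem. That obstacle applies to every verification method, and it leaves the following question.

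> Suppose that some efficient method certifies a small network. Is there a small network for the same function that interval analysis certifies equally well?

Earlier work mostly concerns exact bounds. Feedforward ReLU networks with exact IBP bounds do not exist even for simple functions [13], [14]. A polynomial rewriting makes a multi-neuron relaxation complete [15], but that relaxation takes exact convex hulls of whole layers. For INNs, the methods of [5]–[7] compute a box under conditions on the weights, and [6] shows that the mixed monotone box is at least as tight as the IBP box for the same weights. To our knowledge, no polynomial rewriting was known that lets intervals match even the linear relaxation.

*Contributions:* We answer the question affirmatively for well-posed INNs, with linear overhead and for every verifier, including verifiers that read a proof (Theorem IV.1). The construction stores the input box and the proof in the low-order digits of an interval endpoint. We then transfer the result to ordinary IBP (Theorem V.1) and prove a converse (Theorem VI.1). Together these results identify the cost of interval certification with nondeterministic circuit size, up to a polynomial.

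The constructions use exact arithmetic on numbers of polynomial length, and they are not training procedures. Section VII shows that long numbers cannot be avoided and that feedforward networks admit no such simulation.

## II. Mathematical Preliminary

A box is a nonempty product of compact intervals. Let $\sigma(v)=\max(v,0)$, and let $\operatorname{cl}(v)=1-\sigma(1-\sigma(v))$ be the projection onto $[0,1]$.

A *network* is a finite sequence of units. Each unit is an input, an affine unit $v=b+\sum_j w_jv_j$ of distinct earlier units, or a max unit $v=\max(v',v'')$. In a *ReLU network*, every max unit has the form $\sigma(v')$. The *size* $|N|$ of a network counts its units and edges. For rational weights, its *bit size* is the length of its binary description. An integer $\ell_1$-Lipschitz constant of a network can be computed from the weights in polynomial time.

Given a box $X$ of inputs, IBP assigns bounds unit by unit, as in [12]. For an affine unit,
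$$
\overline v=b+\sum_{w_j>0}w_j\overline v_j+\sum_{w_j<0}w_j\underline v_j,\qquad
\underline v=b+\sum_{w_j>0}w_j\underline v_j+\sum_{w_j<0}w_j\overline v_j .
$$
For a max unit, $\overline v=\max(\overline v',\overline v'')$ and $\underline v=\max(\underline v',\underline v'')$. We write $N^\#(X)=[\underline N(X),\overline N(X)]$ for the output bounds. Induction on the units gives three properties:

- **(P1)** $N(X)\subseteq N^\#(X)$.
- **(P2)** If $X\subseteq X'$, the interval of each unit on $X$ lies in its interval on $X'$.
- **(P3)** If all inputs feeding into a unit have one-point intervals, then both bounds of the unit equal its value.

## III. Interval Certificates and Verifiers

An INN consists of two networks $\Phi$ and $\Psi$ and the equations
$$
z=\Phi(z,x),\qquad y=\Psi(z,x),
$$
where $z\in\mathbb R^n$, $x\in[0,1]^d$ and $y\in\mathbb R$. As in deep equilibrium models [1], the layer $\Phi$ may itself be deep. The size of the INN is $|\Phi|+|\Psi|$. It is *well-posed* if every $x$ has exactly one solution $z^*(x)$, and it then computes $g(x)=\Psi(z^*(x),x)$. Feedforward networks are the case $n=0$.

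For a box $Z=[\underline z,\overline z]$, let $Z[i\leftarrow t]$ be the box with its $i$th interval replaced by $\{t\}$. For an input box $B$, define the *embedding*
$$
E_i^-(Z,B)=\underline\Phi_i\big(Z[i\leftarrow\underline z_i]\times B\big),\qquad
E_i^+(Z,B)=\overline\Phi_i\big(Z[i\leftarrow\overline z_i]\times B\big).
$$

**Definition III.1 (Certificates).** A box $Z$ is

1. a *certificate* for $B$ if $\underline z\le E^-(Z,B)$ and $E^+(Z,B)\le\overline z$;
2. *invariant* for $B$ if $\Phi^\#(Z\times B)\subseteq Z$.

In either case we say that $Z$ *proves* the interval $\Psi^\#(Z\times B)$.

By (P2), invariant boxes are certificates, and both properties persist when $B$ shrinks.

**Remark III.2 (Existing methods).** Evaluating intervals on the faces of a box is standard in reachability analysis [16]. For $\Phi=\sigma(Wz+Ux+b)$, the pair $(E^-,E^+)$ is the mixed monotone embedded network of [5], [6], whose equilibria are therefore certificates. The interval methods of [7], [8] produce invariant boxes.

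**Lemma III.3 (Soundness).** If the INN is well-posed and $Z$ is a certificate for $B$, then $z^*(x)\in Z$ and $g(x)\in\Psi^\#(Z\times B)$ for every $x\in B$.

*Proof.* By Brouwer's theorem, the projection of $\Phi(\cdot,x)$ onto $Z$ has a fixed point $z\in Z$. If $\Phi_i(z,x)>\overline z_i$, then $z_i=\overline z_i$, and (P1) gives the contradiction $\Phi_i(z,x)\le E_i^+(Z,B)\le\overline z_i$. The lower faces are symmetric. Thus $\Phi(z,x)=z$ and $z=z^*(x)$. The second claim follows from (P1). ∎

Next we define verifiers, following the notion of a proof system in [17]. Fix $p\ge1$ and put $\varepsilon=2^{-p}$. A *grid box* is a box $B=[l,u]\subseteq[0,1]^d$ with endpoints in $\varepsilon\mathbb Z$. Other boxes are handled by rounding outward. The string $\operatorname{code}(B)$ concatenates the $(p+1)$-bit expansions of the $2d$ integers
$$
2^pu_1,\dots,2^pu_d,\quad 2^p(1-l_1),\dots,2^p(1-l_d).
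$$
For a binary string $\beta$, let $\langle\beta\rangle=\sum_{j\ge1}\beta_j2^{-j-1}\in[0,\tfrac12)$.

**Definition III.4 (Verifier).** A *verifier* for $f:[0,1]^d\to[0,1]$ is a Boolean circuit $V$ that reads $\operatorname{code}(B)$ and a proof $\pi\in\{0,1\}^m$. It returns an interval $V(B,\pi)\subseteq[0,1]$ with endpoints in $\varepsilon\mathbb Z$, written in binary, such that
$$
f(B)\subseteq V(B,\pi)\qquad\text{for every grid box }B\text{ and every }\pi.
$$
It is *deterministic* if $m=0$. Its size $|V|$ counts inputs, NOT gates and binary AND gates.

A verifier rejects a proof by returning $[0,1]$. Restricting $f$ to one output in $[0,1]$ is harmless, since each classification margin can be rescaled and treated separately.

## IV. Simulation of Verifiers by Implicit Neural Networks

In this section $n=1$. We write $t$ for the state and take $y=t$, so a certificate $Z$ proves the interval $Z$ itself. If $V(B,\pi)=[a,c]$, define
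$$
Z(B,\pi)=[\,a-\varepsilon\theta,\;c+\varepsilon\theta\,],\qquad \theta=\langle\operatorname{code}(B)\pi\rangle .
$$
This interval exceeds $V(B,\pi)$ by less than $\varepsilon/2$ on each side.

**Theorem IV.1 (Simulation of verifiers).** Let $f:[0,1]^d\to[0,1]$ be a ReLU network with rational weights, and let $V$ be a verifier for $f$. One can construct in polynomial time a ReLU network $\Phi(t,x)$ of size $O(|f|+|V|)$ with the following properties:

(i) $\Phi(t,x)=f(x)$ for all $t\in\mathbb R$ and $x\in[0,1]^d$, so the INN is well-posed and computes $f$;

(ii) for every grid box $B$ and every $\pi$, the interval $Z(B,\pi)$ is a certificate for $B$;

(iii) for every grid box $B$, the iteration
$$
Z^0=[0,1],\qquad Z^{k+1}=[E^-(Z^k,B),\,E^+(Z^k,B)]
$$
satisfies $Z^k=Z^2\subseteq Z(B,0^m)$ for all $k\ge2$.

**Remark IV.2 (Examples).** The linear relaxation of [9] is solvable in polynomial time. By part (iii), two interval steps on a polynomial-size INN therefore attain its bounds, to any polynomial number of bits. Part (ii) also covers semidefinite bounds with rational dual solutions of polynomial length, and branch-and-bound trees of polynomial size. One network serves all input boxes.

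*Proof.* Let $N=2d(p+1)+m$. At a cost of $O(dp)$ gates, we may assume that $V$ returns $[0,1]$ on every $N$-bit string that does not begin with the code of a grid box. Introduce $2d$ distinct units $\xi_i=x_i$ and $\xi_{d+i}=1-x_i$.

*Step 1: reading digits of the state.* We construct a ReLU network $D:\mathbb R\to[0,1]^N$ of size $O(N)$ such that, for every $\beta\in\{0,1\}^N$,
$$
D(t)=\beta\quad\text{whenever } |t|<4 \text{ and } t\in\varepsilon\mathbb Z\pm\varepsilon\langle\beta\rangle. \tag{1}
$$
We use standard bit extraction (see [18]). Put $H=p+N+4$ and
$$
b(s)=\operatorname{cl}\big(1+2^H(s-\tfrac12)\big),\qquad T(s)=2s-b(s).
$$
If $s\in[0,1)$ is a multiple of $2^{-H}$, then $b(s)$ is its first binary digit and $T(s)$ is the fractional part of $2s$.

For $t$ as in (1), the number $(t+4)/8$ is such a multiple. Applying $T$ to it $p+3$ times gives the fractional part $s$ of $t/\varepsilon$. Then
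$$
s'=2\min(s,1-s)=2s-2\sigma(2s-1)
$$
equals $\sum_j\beta_j2^{-j}$. Set $D_j(t)=b(T^{j-1}(s'))$. This proves (1). The outputs lie in $[0,1]$ for every real $t$ because of the final clipping.

*Step 2: two bounds on $f$.* Replace the gates of $V$ by $1-v$ and $\sigma(v+v'-1)$. This gives ReLU networks $a(\beta)$ and $c(\beta)$ that compute the endpoints returned by $V$ on Boolean inputs. Let $\lambda_i(\beta)$ be $\varepsilon$ times the integer in the $i$th block of $p+1$ bits, extended as a linear function of $\beta$. With $L$ an integer $\ell_1$-Lipschitz constant of $f$, define
$$
\Delta(\beta,x)=\operatorname{cl}\Big(L\sum_{i=1}^{2d}\sigma\big(\xi_i-\lambda_i(\beta)\big)\Big).
$$
For Boolean $\beta$ and $x\in[0,1]^d$,
$$
a(\beta)-\Delta(\beta,x)\le f(x)\le c(\beta)+\Delta(\beta,x). \tag{2}
$$
Indeed, if $\beta$ begins with the code of a grid box $B'$, the sum in $\Delta$ is the $\ell_1$-distance from $x$ to $B'$. Then (2) follows from $f(B')\subseteq[a,c]$ and the Lipschitz bound when $\Delta<1$, and from $a,c,f(x)\in[0,1]$ when $\Delta=1$. For any other Boolean $\beta$, we have $a=0$ and $c=1$.

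To cover non-Boolean $\beta\in[0,1]^N$, let
$$
e(\beta)=\sum_j\big(\beta_j-\sigma(2\beta_j-1)\big).
$$
This is the $\ell_1$-distance from $\beta$ to a nearest Boolean vector. Let $K$ be a common $\ell_1$-Lipschitz constant of $a-\Delta$ and $c+\Delta$. With $\beta=D(t)$, define
$$
A=a-\Delta-Ke,\qquad C=c+\Delta+Ke .
$$
Applying (2) at a nearest Boolean vector gives
$$
A(t,x)\le f(x)\le C(t,x)\qquad\text{for all }t\in\mathbb R,\ x\in[0,1]^d. \tag{3}
$$

*Step 3: the layer.* Define
$$
\nu=\frac4\varepsilon\sum_{i=1}^d(\xi_i+\xi_{d+i}-1),\qquad
\kappa=\sum_{i=1}^{2d}2^{\,p-1-i(p+1)}\xi_i,\qquad
\omega=\sigma\big(\kappa-\sigma(\kappa-\nu)\big).
$$
The unit $\omega$ will have value zero, while its upper bound spells out the input box. Let $\omega'$ be a second copy of $\omega$, and put
$$
q=f+\nu,\qquad h=C-\sigma(C-q),\qquad M=A+\sigma(h-A),
$$
$$
\Phi=M+\varepsilon\omega-\varepsilon\omega' .
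$$
Since $N\le|V|$, the total size is $O(|f|+|V|)$. All weights are computable in polynomial time.

Regarding part (i), on the cube we have $\nu=0$ and $\kappa\ge0$. Hence $\omega=\omega'=0$ and $q=f$. By (3), $h=f$ and $M=f$.

*Step 4: the interval bounds.* If $B=\{x\}$, then (P3) gives $E^-=E^+=f(x)$, and parts (ii) and (iii) follow. Suppose now that the grid box $B$ is not a point. Let $t$ and $\beta$ be as in (1), and run IBP on $\{t\}\times B$.

Some side of $B$ has length at least $\varepsilon$, so $\overline\nu\ge4$ and $\underline\nu\le-4$. The interval of $f$ meets $[0,1]$, so $\overline q\ge4$ and $\underline q\le-3$. The upper bounds of $\xi_i$ and $\xi_{d+i}$ are $u_i$ and $1-l_i$. Therefore
$$
0\le\underline\kappa\le\overline\kappa=\langle\operatorname{code}(B)\rangle=:\theta_B<\tfrac12 .
$$
The unit $\sigma(\kappa-\nu)$ has lower bound $0$ and upper bound at least $4$. Thus $\omega$ and $\omega'$ both have interval $[0,\theta_B]$.

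By (P3), the units $a,c,\lambda_i,e$ have one-point intervals, and $e=0$. The bounds of $\Delta$ lie in $\varepsilon\mathbb Z\cap[0,1]$. Hence the bounds of $A$ lie in $[-1,1]$ and those of $C$ lie in $[0,2]$. It follows that
$$
\overline h=\overline C-\sigma(\underline C-\overline q)=\overline C,\qquad
\underline h=\underline C-\sigma(\overline C-\underline q)\le\underline q\le-3 .
$$
Since $\overline C\ge\underline A$ by (3) and (P1), we get
$$
\underline M=\underline A=a-\overline\Delta,\qquad
\overline M=\overline A+\overline C-\underline A=c+2\overline\Delta-\underline\Delta .
$$
Consequently,
$$
\Phi^\#(\{t\}\times B)=[\,\underline M-\varepsilon\theta_B,\ \overline M+\varepsilon\theta_B\,],
\qquad \underline M,\overline M\in\varepsilon\mathbb Z\cap[-1,3]. \tag{4}
$$
If moreover $\beta=\operatorname{code}(B)\pi$, then every $\xi_i-\lambda_i$ has upper bound zero. Both bounds of $\Delta$ then vanish, and
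$$
\Phi^\#(\{t\}\times B)=[\,a-\varepsilon\theta_B,\ c+\varepsilon\theta_B\,],\qquad [a,c]=V(B,\pi). \tag{5}
$$

Regarding part (ii), both endpoints of $Z(B,\pi)$ satisfy (1) with $\beta=\operatorname{code}(B)\pi$. The claim follows from (5) and $\theta_B\le\langle\operatorname{code}(B)\pi\rangle$.

Regarding part (iii), the endpoints of $Z^0$ satisfy (1) with $\beta=0^N$. By (4), the endpoints of $Z^1$ satisfy (1) with $\beta=\operatorname{code}(B)0^m$. Equation (5) gives $Z^2=Z(B,0^m)$. The endpoints of $Z^2$ encode the same string, so $Z^3=Z^2$. ∎

## V. Embedding vs. Interval Bound Propagation

The preceding proof evaluates the layer at one-point states. Ordinary IBP passes the whole state interval through the layer, and bit extraction then loses all precision. We show that averaging removes this difference.

**Theorem V.1 (Averaging).** For every network $\Phi(t,x)$ with a scalar state, there are $\alpha\in(0,1]$ and a network $\Phi_\alpha$ of size $O(|\Phi|)$ such that:

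(i) $\Phi_\alpha(t,x)=(1-\alpha)t+\alpha\Phi(t,x)$;

(ii) for every interval $Z=[\underline z,\overline z]$ and every box $B$,
$$
\Phi_\alpha^\#(Z\times B)=\big[(1-\alpha)\underline z+\alpha E^-(Z,B),\ (1-\alpha)\overline z+\alpha E^+(Z,B)\big],
$$
where $E^\pm$ is the embedding of $\Phi$.

In particular, $Z$ is invariant for $\Phi_\alpha$ if and only if it is a certificate for $\Phi$. For rational weights, the construction takes polynomial time.

**Remark V.2 (Related techniques).** For a single layer, [6] uses averaging to make each neuron's dependence on itself monotone. Here we make every intermediate unit of a deep layer monotone in $t$. Encoding bit strings in the values of monotone real gates appears in [19]. In a related direction, computing fixed points of integer bound propagation is NP-hard [20].

*Proof.* For a unit $v$ of $\Phi$, let $\underline v(s)$ and $\overline v(s)$ be its bounds on $\{s\}\times B$. We construct a number $k_v\ge0$ and units $P_v,Q_v$, independent of $Z$ and $B$, that compute $k_vt+v$ and $k_vt-v$. Their intervals on $Z\times B$ will be
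$$
P_v^\#=[\,k_v\underline z+\underline v(\underline z),\ k_v\overline z+\overline v(\overline z)\,],\qquad
Q_v^\#=[\,k_v\underline z-\overline v(\underline z),\ k_v\overline z-\underline v(\overline z)\,]. \tag{6}
$$

For $v=t$, take $(k_v,P_v,Q_v)=(1,2t,0)$. For $v=x_i$, take $(0,x_i,-x_i)$. Both choices satisfy (6).

For $v=b+\sum_jw_jv_j$, take $k_v=\sum_j|w_j|k_{v_j}$ and
$$
P_v=b+\sum_{w_j>0}w_jP_{v_j}+\sum_{w_j<0}|w_j|Q_{v_j},\qquad
Q_v=-b+\sum_{w_j>0}w_jQ_{v_j}+\sum_{w_j<0}|w_j|P_{v_j}.
$$
All weights here are nonnegative, so upper bounds add to upper bounds and lower bounds to lower bounds. Substituting (6) for the $v_j$ gives (6) for $v$.

For $v=\max(v',v'')$, take $k_v=k_{v'}+k_{v''}$ and
$$
P_v=\max(P_{v'}+k_{v''}t,\ P_{v''}+k_{v'}t),\qquad
Q_v=\min(Q_{v'}+k_{v''}t,\ Q_{v''}+k_{v'}t),
$$
where $\min(r,s)=-\max(-r,-s)$. The upper bounds of the two arguments share the term $k_v\overline z$, and their lower bounds share $k_v\underline z$. Taking these terms outside the maximum or minimum gives (6).

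Finally, put $\alpha=1/(1+k_\Phi)$ and $\Phi_\alpha=\alpha P_\Phi$. Both claims follow from $\alpha k_\Phi=1-\alpha$. Each $k_v$ is a sum, over directed paths, of products of absolute weights, so it has polynomial bit length. ∎

Combining Theorems IV.1 and V.1 gives the following result.

**Corollary V.3 (Simulation by invariant intervals).** For $f$ and $V$ as in Theorem IV.1, one can construct in polynomial time a network of size $O(|f|+|V|)$ that computes
$$
\Phi_\alpha(t,x)=(1-\alpha)t+\alpha f(x)
$$
for some $\alpha\in(0,1]$, and for which every $Z(B,\pi)$ is invariant for $B$.

This layer is a contraction. Although $\alpha$ is tiny, the equilibrium $f(x)=\Phi_\alpha(0,x)/\alpha$ is obtained from one forward pass, or from one secant step.

## VI. The Size of Interval Universal Approximators

We now show that certificates can do no more than verifiers, for any number of state variables.

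**Theorem VI.1 (From certificates to verifiers).** Let $f:[0,1]^d\to[0,1]$ and $\delta\in\varepsilon\mathbb Z\cap[0,1]$. Suppose that a well-posed INN of bit size $S$ computes $g$ with $|g-f|\le\delta$. Then $f$ has a verifier $V$ of size $\operatorname{poly}(S,p)$ with the following property. If a certificate for a grid box $B$ proves a subinterval of $[a,c]$, where $a,c\in\varepsilon\mathbb Z\cap[-1,2]$, then $V(B,\pi)\subseteq[a-\delta,c+\delta]$ for some $\pi$.

*Proof.* The verifier reads $\pi$ as a rational box $Z$ and runs $2n+1$ IBP passes in exact arithmetic. If $Z$ is not a certificate, it returns $[0,1]$. Otherwise it widens $\Psi^\#(Z\times B)$ by $\delta$, rounds outward and intersects with $[0,1]$. Soundness follows from Lemma III.3.

It remains to bound the proof length. Given a real certificate, record which argument attains each maximum in these passes. With these choices fixed, the bound equations, the inequalities enforcing the choices, the certificate conditions and $\Psi^\#(Z\times B)\subseteq[a,c]$ form a feasible linear system. Its unknowns are the endpoints $\underline z\le\overline z$ and the bounds of the units, and its description has length $\operatorname{poly}(S,p)$. It therefore has a rational solution of polynomial length [21, Ch. 10]. ∎

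Adapting [11], [12], we call a well-posed INN a *$\delta$-interval approximator* of $f$ if $|g-f|\le\delta$ and every box $B\subseteq[0,1]^d$ has a certificate proving a subinterval of $[\min_Bf-\delta,\ \max_Bf+\delta]$.

**Corollary VI.2 (Polynomial interval universal approximation).** Let $f$ range over ReLU networks $[0,1]^d\to[0,1]$ of bit size $S$. The following are equivalent:

(i) every $f$ has a $\frac18$-interval approximator of bit size $\operatorname{poly}(S)$;

(ii) $\mathsf{coNP}\subseteq\mathsf{NP/poly}$;

(iii) for every $\delta\in(0,1)$, every $f$ has a $\delta$-interval approximator of bit size $\operatorname{poly}(S,\log\frac1\delta)$ that has one state variable and computes $f$ exactly.

*Proof.* Clearly (iii) implies (i).

Assume (ii). The statement $f(B)\subseteq[a,c]$ is in $\mathsf{coNP}$, since a violation is attained at a vertex of an activation region within $B$. Hence a verifier of size $\operatorname{poly}(S,p)$ can return every valid grid interval, given a suitable proof. Choose the least $p$ with $(Ld+2)\varepsilon\le\delta$, and apply Theorem IV.1. Rounding a box outward changes its range by at most $Ld\varepsilon$ on each side. Rounding the range adds at most $\varepsilon$, and the certificate adds less than $\varepsilon/2$. This proves (iii).

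Assume (i). We encode satisfiability in a network, as in [12]. Take inputs $x\in[0,1]^r$ and one input $s_\Gamma$ for each possible 3-clause $\Gamma$, and let
$$
f(x,s)=\sigma\Big(1-\sum_\Gamma\sigma\Big(s_\Gamma-\sum_{\ell\in\Gamma}\sigma(2\ell(x)-1)\Big)\Big),
$$
where a literal $\ell(x)$ is $x_i$ or $1-x_i$. Let $s$ be the indicator vector of a formula and $B=[0,1]^r\times\{s\}$. If the formula is satisfiable, $f$ takes the value $1$ on $B$. Otherwise, rounding any $x$ falsifies a clause of the formula. All literals of that clause are at most $\frac12$, so $f=0$ on $B$.

Apply Theorem VI.1 with $\varepsilon=\delta=\frac18$. The formula is unsatisfiable if and only if $V(B,\pi)\subseteq[0,\frac14]$ for some $\pi$. Since $V$ depends only on $r$ and has polynomial size, (ii) follows. ∎

## VII. Necessity of the Ingredients

### A. Feedback and long numbers

A *monotone real circuit* is an acyclic circuit whose gates are arbitrary nondecreasing real functions of at most two arguments. We use the following consequence of Tardos [22] and Pudlák [23]; see [24, Ch. 9].

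> There is $\gamma_0>0$ and, for infinitely many $d$, a monotone function $F:\{0,1\}^d\to\{0,1\}$ that has Boolean circuits of size $\operatorname{poly}(d)$ but needs monotone real circuits of size at least $2^{d^{\gamma_0}}$.

The reduction below is modeled on the link between hazard-free and monotone circuits in [25].

**Theorem VII.1 (Size vs. precision).** There is $\gamma>0$ such that the following holds for infinitely many $d$. There are a ReLU network $f$ and a deterministic verifier, both of bit size $\operatorname{poly}(d)$, and a family $\mathcal B$ of boxes on which the verifier returns $[0,\frac14]$, with these properties:

(i) Suppose that a well-posed INN of size $S$, with arbitrary real weights, satisfies $|g-f|\le\frac14$. Suppose that each $B\in\mathcal B$ has a certificate that proves an upper bound of at most $\frac12$, with endpoints in a fixed set $\Sigma$ of at most $2^b$ numbers. Then $S\,2^b\ge2^{d^\gamma}$. In particular, a feedforward network needs $S\ge2^{d^\gamma}$.

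(ii) Suppose that a network of size $S$ computes $(1-\alpha)t+\alpha f(x)$, with $\alpha\in(0,1]$, and that each $B\in\mathcal B$ has an invariant interval with upper endpoint at most $\frac12$. Then $S/\alpha=\Omega(2^{d^\gamma})$.

By contrast, Theorem IV.1 and Corollary V.3 with $p=2$ certify all these boxes with polynomial size and numbers of polynomial length.

*Proof.* Let $\widetilde F:[0,1]^d\to[0,1]$ be the ReLU simulation of a small Boolean circuit for $F$, and define
$$
f(x)=\frac1{4d}\sum_{j=1}^{4d}\widetilde F\big(\operatorname{cl}(4dx_1-j+1),\dots,\operatorname{cl}(4dx_d-j+1)\big).
$$
Then $f(u)=F(u)$ for Boolean $u$. Each coordinate of $x$ gives a non-Boolean entry for at most one $j$, so at most $d$ terms have a non-Boolean argument. If $u$ is Boolean and $x\in[0,u]$, every argument is at most $u$. Hence $F(u)=0$ implies $f\le\frac14$ on $[0,u]$. Take $\mathcal B=\{[0,u]:F(u)=0\}$. The verifier returns $[0,\frac14]$ on these boxes and $[0,1]$ on all others.

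Regarding part (i), we construct a monotone real circuit for $F$. Represent each interval by its upper bound and its negated lower bound. In this representation, an IBP pass is a monotone real circuit with $O(S)$ gates.

On input $u$, put $B=[0,u]$ and start from $Z=\{z^*(0)\}$. Choose $R$ larger than $\|z^*(0)\|_\infty$ and all $|s|$ with $s\in\Sigma$. In each round, update all upper endpoints by
$$
\overline z_i\leftarrow\min\big\{s\in\Sigma:\ s\ge\overline z_i,\ \ \overline\Phi_i(Z[i\leftarrow s]\times B)\le s\big\},
$$
using $R$ if the set is empty. Simultaneously update the lower endpoints symmetrically, using $-R$.

For fixed $s$, the gate that returns $s$ when both conditions hold, and $R$ otherwise, is nondecreasing in $\overline z_i$ and $\overline\Phi_i$. Thus one round costs $O(n2^bS)$ monotone gates. Endpoints move only outward, so the box is stationary after $2n(2^b+1)$ rounds. The circuit returns $1$ if some endpoint is $\pm R$ or if $\overline\Psi(Z\times B)>\frac12$. Otherwise it returns $0$.

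If it returns $0$, the stationary box is a certificate. Lemma III.3 gives $g(u)\le\frac12$, so $f(u)\le\frac34$ and $F(u)=0$.

Conversely, suppose that $F(u)=0$, and let $Z^*$ be the assumed certificate. It contains $z^*(0)$ by Lemma III.3. Whenever $Z\subseteq Z^*$, property (P2) makes the endpoints of $Z^*$ admissible in the update. All iterates therefore stay in $Z^*$, and the circuit returns $0$.

The circuit computes $F$ with $O(S^34^b)$ gates, since $n\le S$. Part (i) follows for any $\gamma<\gamma_0$ and large $d$.

Regarding part (ii), compose $\lceil2/\alpha\rceil$ copies of the layer, starting from the constant state $f(0)$. The resulting feedforward network has size $O(S/\alpha)$ and error at most $e^{-2}<\frac14$. Every invariant interval for $B\in\mathcal B$ contains $f(0)$, so by (P2) it contains the IBP interval after each copy. Now apply part (i). ∎

### B. Max units

Corollary V.3 cannot be strengthened to ReLU networks. The function $\min(x_1,x_2)$ has a verifier of size $O(p)$ that is exact on all grid boxes. A ReLU version of the corollary would thus reach accuracy $\delta$ with $O(\log\frac1\delta)$ units, which the next theorem excludes. The theorem is a quantitative counterpart, for INNs, of the impossibility results in [13], [14].

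**Theorem VII.2 (Invariant boxes of ReLU networks).** Let $f(x)=\min(x_1,x_2)$ and $\delta>0$. Suppose that a well-posed ReLU INN satisfies $|g-f|\le\delta$, and that every box $B\subseteq[0,1]^2$ has an invariant box proving an upper bound of at most $\max_Bf+\delta$. Then the INN has at least $1/(10\delta)-1$ ReLU units.

*Proof.* Put $\eta=5\delta$ and $J=\lfloor1/\eta\rfloor$. For $0\le k<J$, let $B_k=[0,u^k]$, where $u^k=((k+1)\eta,k\eta)$ for even $k$ and $u^k=(k\eta,(k+1)\eta)$ for odd $k$. These boxes increase with $k$, and $\max_{B_k}f=k\eta$.

Let $Z_k$ be the assumed invariant boxes. They all contain $z^*(0)$. By (P2), we may replace $Z_k$ by $\bigcap_{j\ge k}Z_j$, so that they also increase with $k$.

For each ReLU unit, record whether the upper bound of its argument on $Z_k\times B_k$ is positive, and whether the lower bound is negative. By (P2), each of these indicators changes at most once as $k$ grows.

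Suppose that none changes between $k$ and $k+1$. By induction on the units, IBP on the endpointwise average of the two boxes returns the averages of the bounds. The average of $Z_k$ and $Z_{k+1}$ is therefore invariant for the averaged input box $[0,(k+1)\eta]^2$. It proves an upper bound of at most $(k+\frac12)\eta+\delta$. But $g$ is at least $(k+1)\eta-\delta$ at the upper corner of that box. Since $\eta>4\delta$, this contradicts Lemma III.3.

Thus there are at least $J-1$ changes, and at least $(J-1)/2\ge1/(10\delta)-1$ ReLU units. ∎

## VIII. Conclusion

Up to a polynomial and rounding, rewriting a ReLU network as a well-posed INN with interval certificates costs as much as its smallest verifier. One state variable suffices, and the function is preserved exactly. The simulation necessarily uses feedback and numbers of polynomial length. Under ordinary IBP it also needs units beyond ReLU, and its averaging parameter must be exponentially small.
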